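# Well-Posedness of the Phase Retrieval Problem for Hard Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent diffraction imaging requires the recovery of a compactly supported function from the modulus of its Fourier transform. Barnett, Epstein, Greengard and Magland showed that this problem is in general ill-posed, and found numerically that a sharp boundary and an accurate support cure it. We prove this, in every dimension $d\ge2$, for smooth densities cut off by a smooth convex mask $K$ of positive curvature. If $K-K$ is not an ellipsoid, every such object that is nonzero on $\partial K$ has finitely many solutions, up to trivial associates. Under two explicit conditions on the boundary values, the local inverse is Hölder continuous in $L^2$, with no regularity required of the competing object. For every mask, an open dense set of densities is recovered uniquely, with a global Hölder estimate. Examples show that neither the sharp boundary, nor the accurate support, nor either condition can be dropped. We deduce $\epsilon$-uniqueness for sampled images, uniformly in the resolution, and the stability of external holography with an unknown reference.

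## 1. Introduction

A far-field diffraction pattern records $|F(\xi)|$, where

$$F(\zeta)=\int f(x)e^{-ix\cdot\zeta}\,dx$$

is the Fourier transform of a compactly supported density $f$ on $\mathbb R^d$. The pattern does not distinguish $f$ from its *trivial associates* $cf(x-a)$ and $c\overline{f(a-x)}$, where $|c|=1$. One would like to know when there are no other solutions, and how far a small error in the data can move the reconstruction.

In one dimension, any zero of the entire function $F$ may be replaced by its conjugate without changing the data [1, 22]. For discrete images with $d\ge2$ this freedom is limited by the factorization of polynomials. There are finitely many solutions, and generically only one [13]. In the continuum, ambiguities again come from factors of $F$ [4, 20], and large families of them are known [19]. However, an entire function can have infinitely many factors. Bianchi [8, Problem 3] describes the factorization question as very difficult even for the characteristic function of a convex body.

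Barnett, Epstein, Greengard and Magland [5, 6] studied the conditioning of the discrete problem. They showed that the set of images with given data typically meets the support constraint non-transversally, and that very different images can have the same data to high precision. They asked for a class of images that can be proved free of this *$\epsilon$-non-uniqueness*. Their experiments, like earlier ones of Fienup [11], point to *hard* objects, which jump at the boundary of an accurately known support. On that basis they proposed two protocols: cutting the sample with a sharp mask, and placing a hard object beside it.

In this paper we prove that hard objects on smooth convex masks do give a well-posed problem, and we identify the exceptions.

*Remark 1.1.* Phase retrieval is never uniformly stable on an infinite-dimensional Hilbert space [3, 10], so any estimate must depend on the object. Estimates are known for Gabor measurements [2] and for linearized near-field imaging [18]. For far-field data, Steinerberger's inequality [21] has terms on its right side that the data do not determine. The convergence theorems of [9] assume that the unknown is the characteristic function of a convex body. Here the competing object is an arbitrary $L^2$ function satisfying the support constraint. We know of no earlier Hölder estimate of this kind for the objects considered below.

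### 1.1. Hard Objects

Throughout, $d\ge2$, and a *mask* is a convex body $K\subset\mathbb R^d$ with $C^\infty$ boundary of positive Gauss curvature. Let $h(\eta)=\max_{x\in K}x\cdot\eta$. For a unit vector $u$, let $w(u)=h(u)+h(-u)$ be the width, $x(u)$ the boundary point with outer normal $u$, and $\kappa(u)$ the curvature there.

**Definition 1.2.** A *hard object* on $K$ is a function $f=\varphi\chi_K$, where $\varphi\in C^\infty(K)$ is complex valued and has no zero on $\partial K$. Its *asymmetry* is the odd function

$$L(u)=\log\left|\frac{a(u)}{a(-u)}\right|,\qquad a(u)=\frac{\varphi(x(u))}{\sqrt{\kappa(u)}}.$$

The object has *finite type* if $L$ has no zero of infinite order. It is *ellipsoidal* if, on the unit sphere, $w^2$ is a quadratic form and $w^3L$ is a cubic form (possibly zero). It is *symmetric* if $f(x)=c\overline{f(a-x)}$ for some $c$ and $a$.

The first two conditions involve only $K$ and the boundary values of $|\varphi|$. The function $w^2$ is quadratic exactly when $K-K$ is an ellipsoid, so on all other masks no object is ellipsoidal. Finite type holds whenever $L$ is real analytic and not identically zero.

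Capital letters denote Fourier transforms, $F^*(\zeta)=\overline{F(\bar\zeta)}$, and $\|\cdot\|$ is the $L^2$ norm. We measure the misfit of a competitor $g$ through its autocorrelation $g\star g$, whose transform is $|G|^2$:

$$\epsilon(g)=\|g\star g-f\star f\|_\infty\le(2\pi)^{-d/2}\,(\|f\|+\|g\|)\,\big\|\,|G|-|F|\,\big\|.\tag{1.1}$$

Estimates in terms of $\epsilon(g)$ therefore imply estimates in terms of the $L^2$ error in the magnitudes.

### 1.2. Well-Posedness for Hard Objects

The first result is a continuum version of the finiteness of the discrete problem. It needs no support information.

**Theorem 1.3.** *If a hard object $f$ is not ellipsoidal, then the zero set of $F$ in $\mathbb C^d$ has finitely many irreducible components. Up to trivial associates, there are finitely many compactly supported $g\in L^2$ with $|G|=|F|$ on $\mathbb R^d$.*

The second result concerns the local inverse. It allows errors in both the data and the support.

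**Theorem 1.4.** *Let $f$ be a hard object on $K$. Assume either that $f$ has finite type and is not ellipsoidal, or that $f$ is symmetric. There are $\delta_0,C,\theta>0$ with the following property. If $0<\mu\le1$, if $g$ is supported within distance $\mu$ of $K$, if $\epsilon(g)\le\mu$, and if $\|g-f\|\le\delta_0$, then*

$$\min_{|c|=1}\|g-cf\|\le C\mu^\theta.\tag{1.2}$$

For most objects the closeness assumption can be removed.

**Theorem 1.5.** *For every mask $K$, the densities of hard objects contain a $C^\infty$-open dense subset on which the following hold.*

1. *$F$ is irreducible, and every compactly supported $g\in L^2$ with $|G|=|F|$ is a trivial associate of $f$.*
2. *There are $C,\theta>0$ such that, for $0<\mu\le1$, every $g\in L^2$ supported within distance $\mu$ of $K$ with $\epsilon(g)\le\mu$ lies within $C\mu^\theta$ of a trivial associate of $f$.*

*The same is true within the class of real densities.*

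All three proofs use the zeros of $F$ on the complex lines $\mathbb Cu$, with $u$ real. The large zeros form a sequence of sheets, one near each oval $w(\xi)=2\pi m$. These sheets are disjoint, and at first sight any of them can be conjugated independently. The obstruction is at the origin, where the power sums of the reciprocals of the zeros must be polynomials in $u$. To leading order, all distant sheets contribute positive multiples of one non-polynomial function, so their contributions cannot cancel.

*Remark 1.6.* For $\varphi=1$ the asymptotics of the sheets are due to Kobayashi [15]. Bianchi [8] used their analyticity in the covariogram problem, and Lemma 4.1 below is a quantitative form of that idea. The polynomial conditions are a logarithmic form of the Helgason–Ludwig moment conditions for the Radon transform.

### 1.3. Contents of the Paper

Section 2 describes the sheets. Section 3 treats finiteness and generic uniqueness, and Section 4 proves the Hölder estimates. Section 5 shows that the hypotheses are needed. Section 6 applies the results to the two protocols of [5].

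## 2. The Zeros of $F$ on Complex Lines

Put $\nu=(d+1)/2$ and $F_u(r)=F(ru)$, for $r\in\mathbb C$ and $u\in S^{d-1}$. Let

$$\beta(u)=\pi(\nu+1)+\arg\big(a(u)/a(-u)\big).$$

The argument has a smooth branch. For $d\ge3$ the sphere is simply connected, and for $d=2$ the numerator and denominator have the same winding number.

Set $s_m(u)=(2\pi m+\pi+\beta(u))/w(u)$. Given $H$ and $M$, define

$$\begin{aligned}\mathcal C_m(u)&=\{s_{m-1}(u)<\operatorname{Re}r<s_m(u),\ |\operatorname{Im}r|<H\},\qquad m>M,\\ \mathcal C_0(u)&=\{-s_M(-u)<\operatorname{Re}r<s_M(u),\ |\operatorname{Im}r|<H\}.\end{aligned}$$

The *cells* of the direction $u$ are $\mathcal C_0(u)$, the $\mathcal C_m(u)$, and the $-\mathcal C_m(-u)$. Each is invariant under conjugation.

**Lemma 2.1.** *Let $f$ be a hard object. There is an $H$ such that the following hold for all large $M$.*

1. *All zeros of $F_u$ satisfy $|\operatorname{Im}r|\le H-1$. Outside the open cells,*
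$$|F_u(r)|\ge c(1+|r|)^{-\nu}e^{h(u\operatorname{Im}r)}.\tag{2.1}$$
2. *For $m>M$, the cell $\mathcal C_m(u)$ contains exactly one zero $r_m(u)$. It is simple, and in every $C^k(S^{d-1})$ norm*
$$w\,r_m=2\pi m+\beta-iL+O(1/m).\tag{2.2}$$
*The number $N$ of zeros in $\mathcal C_0(u)$ is independent of $u$.*
3. *For real $\xi$, the maximum of $|F|$ on the real ball of radius $1/2$ about $\xi$ is comparable to $(1+|\xi|)^{-\nu}$.*

*The constants are independent of $M$ and locally uniform in $\varphi$.*

*Proof.* The function $F_u$ is the Fourier transform in $s$ of $\int_{x\cdot u=s}f$. By the Morse lemma with parameters, the section of $K$ at small depth $t$ below $x(u)$ is a ball $|y|^2\le2t$ in smooth coordinates whose Jacobian at $0$ is $\kappa(u)^{-1/2}$. The integral over this section is $t^{(d-1)/2}$ times a smooth even function of $\sqrt t$, that is, a smooth function of $t$.

Put $b=(h(u)-h(-u))/2$, $s=b+w\sigma/2$ and $z=wr/2$. We obtain

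$$e^{irb}F_u(r)=\int_{-1}^1(1-\sigma^2)^{(d-1)/2}q(u,\sigma)e^{-iz\sigma}\,d\sigma,$$

where $q$ is smooth and $q(u,\pm1)=c_d\,w^{\nu}a(\pm u)$. For a large $n$, expand

$$q=\sum_{j<n}\big(\alpha_j(u)+\alpha_j'(u)\sigma\big)(1-\sigma^2)^j+(1-\sigma^2)^nq_n .$$

The terms of the sum give Bessel functions. The last term gives $O(|z|^{-n}e^{|\operatorname{Im}z|})$, by integration by parts. The asymptotics of Bessel functions now yield, for $\operatorname{Re}z\ge0$ and $|z|\ge1$,

$$e^{irb}F_u(r)=c_d'\,w^\nu z^{-\nu}\Big[a(u)e^{-i(z-\pi\nu/2)}+a(-u)e^{i(z-\pi\nu/2)}+O\big(|z|^{-1}e^{|\operatorname{Im}z|}\big)\Big].\tag{2.3}$$

All $u$-derivatives of the remainder, at fixed $z$, obey the same bound.

The main term in brackets vanishes exactly at $2z=2\pi m+\beta-iL$. At any fixed distance from these points its modulus is at least $ce^{|\operatorname{Im}z|}$. Since $F_u(-r)=F_{-u}(r)$, this gives (1). Rouché's theorem and the implicit function theorem give (2.2), and $N$ is constant by the argument principle. Statement (3) follows from (2.3) for large $\xi$, and from analyticity for bounded $\xi$. ∎

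We call the zeros in $\mathcal C_0(u)$ *low*. The *$m$-th sheet* is the set $\{r_m(u)u:u\in S^{d-1}\}$. It accounts for two zeros of $F_u$, namely $r_m(u)$ and $-r_m(-u)$. Put

$$\sigma_{m,k}(u)=r_m(u)^{-k}+(-r_m(-u))^{-k}.$$

Since $w$ is even and $L$ is odd, (2.2) gives

$$\begin{aligned}\sigma_{m,2}&=2(2\pi m)^{-2}\big(w^2+O(1/m)\big),\\ \operatorname{Im}\sigma_{m,k}&=2k(2\pi m)^{-k-1}\big(w^kL+O(1/m)\big),\qquad k=1,3.\end{aligned}\tag{2.4}$$

We also need the standard fact that a small product of analytic functions has a small factor.

**Lemma 2.2.** *Let $A$ and $B$ be holomorphic and bounded by $1$ on $\{|z|<4\}\subset\mathbb C^n$, and suppose $|AB|\le\tau<1$ at the real points of this ball. Then one of $|A|$, $|B|$ is at most $\tau^{c}$ on $\{|z|\le1\}$, where $c>0$ depends only on $n$.*

*Proof.* Apply the two-constants theorem on the complex line $x+\mathbb Cy$ through $z=x+iy$. It gives $|AB|\le\tau^{c_1}$ for $|z|\le2$. One of the nonpositive functions $\log|A|$, $\log|B|$ therefore has mean at most $\frac12c_1\log\tau$ on $\{|z|\le2\}$. Apply the sub-mean value inequality to it on balls of radius $3$ centered in $\{|z|\le1\}$. ∎

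## 3. Finiteness and Generic Uniqueness

Multiplying $f$ and $g$ by $e^{i\xi_0\cdot x}$ changes none of the hypotheses or conclusions of Theorems 1.3 and 1.4. In proving them we may therefore assume $F(0)\ne0$.

Write $\operatorname{div}F$ for the zero set of $F$, with multiplicities. We use the theorem of Lelong and Stoll [16, Chapter 3] in the following form: *if $F$ is entire of order at most $1$, then every divisor $D$ with $0\le D\le\operatorname{div}F$ is the divisor of an entire function $P_D$ of order at most $1$.*

Normalize $P_D(0)=1$ and $\nabla P_D(0)=0$. On each complex line through the origin, Hadamard's theorem gives

$$P_D(ru)=\prod_{r_ju\in D}(1-r/r_j)e^{r/r_j}.\tag{3.1}$$

Comparing Taylor coefficients of the logarithms, we see that

$$\sum_{r_ju\in D}r_j^{-k}\ \text{ is a form of degree $k$ in $u$, for every }k\ge2.\tag{3.2}$$

### 3.1. Every Factor Has a Low Zero

A sheet is connected and consists of simple zeros of $F$. It is therefore either contained in $D$ or disjoint from it. By the argument principle, the number $n(D)$ of low zeros of $F_u$ that belong to $D$ is independent of $u$.

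**Lemma 3.1.** *If $f$ is not ellipsoidal and $M$ is large, then $n(D)\ge1$ for every nonzero $D\le\operatorname{div}F$. The choice of $M$ is locally uniform in $\varphi$.*

*Proof.* Suppose that $n(D)=0$, and let $S$ index the sheets in $D$. Assume first that $S$ is nonempty. Insert (2.4) in (3.2), with $k=2$ and $k=3$, and divide by the sums of the positive weights. We find that $w^2$ is within $C/M$ of a quadratic form, and that $w^3L$ is within $C/M$ of a cubic form, uniformly on the sphere. The spaces of forms are finite dimensional, so this is impossible for large $M$.

Thus $S$ is empty. By (3.1), $P_D=1$ on $\mathbb R^d$, and so $D=0$. ∎

*Proof of Theorem 1.3.* By Lemma 3.1, $\operatorname{div}F$ has at most $N$ irreducible components, counted with multiplicity. If $|G|=|F|$ on $\mathbb R^d$, then $GG^*=FF^*$, which leaves finitely many choices for $\operatorname{div}G$. The quotient of two solutions with the same divisor is zero free and of order at most $1$, hence the exponential of an affine function. It has modulus one on $\mathbb R^d$, so the solutions differ by a translation and a phase. ∎

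If $F$ is irreducible, the only choices for $\operatorname{div}G$ are $\operatorname{div}F$ and $\operatorname{div}F^*$. Every solution is then a trivial associate of $f$.

### 3.2. Generic Irreducibility

Everything in this subsection holds for real as well as complex densities. Let $\mathcal U$ be the set of densities of hard objects that have finite type, are not ellipsoidal, and satisfy $F(0)\ne0$. It is open, by compactness of the sphere.

It is also dense. Multiplying $\varphi$ by a suitable positive function adds any prescribed smooth odd function to $L$. We can use this first to make the object non-ellipsoidal. By Sard's theorem, $0$ is then a regular value of $L(u)+b\cdot u$ for almost every $b$. Finally, an interior perturbation makes $F(0)\neq0$.

**Proposition 3.2.** *The densities for which $F$ is reducible form a closed, nowhere dense subset of $\mathcal U$.*

*Proof.* We work in a small open subset of $\mathcal U$, with $M$ fixed.

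*Compactness.* We have $|(1-z)e^z|\le e^{|z|^2/2}$, and Jensen's formula bounds $\sum|r_j|^{-2}$ uniformly over complex unit vectors $u$. Hence (3.1) gives $|P_D(\zeta)|\le e^{C|\zeta|^2}$, uniformly in $D$ and $\varphi$. The same holds for the complementary divisor.

Thus, if $\varphi_n\to\varphi$ and $D_n\le\operatorname{div}F_n$, a subsequence of $P_{D_n}$ converges locally uniformly to a factor of $F$. By Hurwitz's theorem, the zeros in each cell converge. By Lemma 3.1, $F$ is reducible exactly when $1\le n(D)\le N-1$ for some $D$. This condition passes to limits, so the reducible set is closed.

*A factor that moves continuously.* Suppose that the reducible set has interior. Fix four coplanar, pairwise nonparallel unit vectors $u_1,\dots,u_4$.

After passing to a smaller open set, we may assume that all zeros of $F_{u_1}$ are simple. To see this, add $t\psi$ to $\varphi$, where $\psi$ is a bump function so narrow that $\Psi_{u_1}$ has no zeros on the closed low cell. Choose the small real number $t$ to be a regular value of $-F_{u_1}/\Psi_{u_1}$ there.

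Label the low zeros of $F_{u_1}$ continuously by $1,\dots,N$. By Lemma 3.1, a divisor $D\le\operatorname{div}F$ is determined by the set $I$ of labels that it contains. For each nonempty proper subset $I$, the densities admitting such a divisor form a closed set. Finitely many closed sets cover our open set, so one of them has nonempty interior $\mathcal W$.

On $\mathcal W$ the divisor $D(\varphi)$ is unique. By compactness, its zeros in each cell depend continuously on $\varphi$. Fix $\varphi\in\mathcal W$. Replacing $D$ by its complement if necessary, we may assume that infinitely many zeros of $F_{u_1}$ lie outside $D(\varphi)$.

*A perturbation that destroys it.* For $j=2,3,4$ choose $b_j\perp u_j$ with $b_j\cdot u_1\ne0$. For real $\psi\in C_c^\infty(\operatorname{int}K)$, put

$$\varphi_t=\varphi+t\,\partial_{b_2}\partial_{b_3}\partial_{b_4}\psi .$$

This leaves $F_{u_2},F_{u_3},F_{u_4}$ unchanged, and adds a fixed nonzero multiple of $tr^3\Psi_{u_1}(r)$ to $F_{u_1}$.

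By continuity, the zeros of $D(\varphi_t)$ on the last three lines are independent of $t$, for small $t$. A quadratic form on a plane is determined by its values on three lines. By (3.2), the sum $\sum r_j(t)^{-2}$ over the zeros of $D(\varphi_t)$ on the first line is therefore constant.

We may differentiate this sum term by term. Indeed, $\Psi_{u_1}$ decreases rapidly in the strip $|\operatorname{Im}r|\le H$, while (2.1) and the minimum modulus principle on the cells give $|F_{u_1}'(r_j)|\ge c(1+|r_j|)^{-\nu}$, uniformly for small $t$. At $t=0$ we obtain

$$\sum_{r_ju_1\in D}\frac{\Theta(r_j)}{F_{u_1}'(r_j)}=0,\qquad\Theta=\Psi_{u_1}.\tag{3.3}$$

Let $J=(-h(-u_1),h(u_1))$. Every function in $C_c^\infty(J)$ is the projection of a function in $C_c^\infty(\operatorname{int}K)$. By linearity, (3.3) holds whenever $\Theta$ is the transform of such a function. By approximation, it holds for transforms of $C^{n}(\mathbb R)$ functions supported in $\bar J$, where $n=d+2$.

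Choose $n$ distinct zeros $z_1,\dots,z_n$ of $F_{u_1}$, of which only $z_1$ belongs to $D$. Take

$$\Theta(r)=F_{u_1}(r)\prod_{l=1}^n(r-z_l)^{-1}.$$

This is admissible, by the Paley–Wiener theorem. The sum in (3.3) then has exactly one nonzero term, a contradiction. ∎

This proves part (1) of Theorem 1.5.

## 4. The Hölder Estimate

We now prove Theorem 1.4. It suffices to treat small $\mu$. Put $R=\lfloor\mu^{-\gamma}\rfloor$ and $\tau=\mu^{1/2}$. The parameters are chosen in this order: $M$ large, $\delta_0\le1$ small, $\gamma$ small, and finally $\mu$ small. No constant depends on $g$, $u$ or $\mu$. Let

$$\Omega(u)=\{-s_R(-u)\le\operatorname{Re}r\le s_R(u),\ |\operatorname{Im}r|\le R\}.$$

Since $\mu R\le1$, the assumptions on the support and the misfit give, on $\Omega(u)$,

$$|G_u(r)|\le Ce^{h(u\operatorname{Im}r)},\qquad|G_uG_u^*-F_uF_u^*|(r)\le C\mu\,e^{w(u)|\operatorname{Im}r|}.\tag{4.1}$$

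### 4.1. The Zeros of the Competitor

By (2.1) and (4.1), on the part of $\Omega(u)$ outside the open cells,

$$\left|\frac{G_uG_u^*}{F_uF_u^*}-1\right|\le C\mu R^{2\nu}\le\tau .\tag{4.2}$$

So $G_u$ has no zeros there. By Rouché's theorem, $G_uG_u^*$ and $F_uF_u^*$ have equally many zeros in each cell. Since the cells are invariant under conjugation, the same is true of $G_u$ and $F_u$.

Fix a cell and a point $r_0$ in it. Integrate $(r-r_0)^{k-1}$ times the logarithm of the quotient in (4.2) around the cell. This shows that, for each fixed $k$, the $k$-th power sums about $r_0$ of the zeros of $G_uG_u^*$ and of $F_uF_u^*$ in the cell differ by $O(\tau)$.

For $M<m\le R$, let $\rho_m(u)$ be the zero of $G_u$ in $\mathcal C_m(u)$. Taking $k=1,2$ and $r_0=\operatorname{Re}r_m(u)$ gives

$$\operatorname{Re}\rho_m=\operatorname{Re}r_m+O(\tau),\qquad(\operatorname{Im}\rho_m)^2=(\operatorname{Im}r_m)^2+O(\tau).\tag{4.3}$$

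This leaves a choice of sign in each direction. The next lemma shows that the choice is the same in all directions.

**Lemma 4.1.** *For each $m$ with $M<m\le R$, either $\rho_m=r_m+O(R^{-4})$ on the whole sphere, or $\rho_m=\overline{r_m}+O(R^{-4})$ on the whole sphere. If $f$ is symmetric, the first alternative always holds.*

*Proof.* If $f$ is symmetric, the zero set of $F_u$ is invariant under conjugation. Then $r_m$ is real, and (4.3) suffices.

Assume that $f$ has finite type. By compactness there is an $\ell$ such that, at each point of the sphere, some derivative of $L/w$ of order at most $\ell$ is bounded away from zero. By (2.2), the same holds for $\operatorname{Im}r_m$ when $M$ is large, and the derivatives of order $\ell+1$ are uniformly bounded. Taylor's formula gives

$$\max_B|\operatorname{Im}r_m|\ge cs^\ell\quad\text{for every cap $B$ of small radius $s$.}\tag{4.4}$$

Fix $u_0$. On $\partial\mathcal C_m(u_0)$, the bounds (2.1), (4.1) and (4.2) give $|G_{u_0}|\ge cR^{-2\nu}$. Put $s=R^{-2\nu-2}$. If $u\in\mathbb C^d$ and $|u-u_0|<s$, then $|G(ru)-G(ru_0)|\le CRs$ on this contour. Hence $\rho_m$ extends holomorphically to these $u$, with values in $\mathcal C_m(u_0)$.

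Its imaginary part has the bounded holomorphic extension

$$\big(\rho_m(u)-\overline{\rho_m(\bar u)}\big)/2i.$$

The same argument applies to $r_m$.

Apply Lemma 2.2, in a rescaled analytic chart of the sphere, to the functions $\operatorname{Im}\rho_m-\operatorname{Im}r_m$ and $\operatorname{Im}\rho_m+\operatorname{Im}r_m$. By (4.3), one of them is $O(\tau^c)$ on a cap of radius $c's$ about $u_0$.

Suppose that different alternatives held at two points less than $c's/2$ apart. Then $\operatorname{Im}r_m=O(\tau^c)$ on a cap of radius $c's/2$. This contradicts (4.4) when $\gamma$ is small. Since the sphere is connected, one alternative holds everywhere. Finally, $\tau^c\le R^{-4}$ for small $\gamma$. ∎

Call a sheet *flipped* if the first alternative fails, and let $S$ index the flipped sheets. The assumption $\|g-f\|\le\delta_0$ is needed only to control the low zeros.

**Lemma 4.2.** *For every $u$, the low zeros of $G_u$ and of $F_u$ can be paired so that partners differ by $O(R^{-4})$.*

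*Proof.* Let $p(r,u)$ and $\tilde p(r,u)$ be the monic polynomials in $r$ whose roots are the low zeros of $F_u$ and of $G_u$. Their coefficients are given by contour integrals. For small $\delta_0$, these coefficients differ by $O(\delta_0)$. They extend to bounded holomorphic functions on a complex neighborhood of the sphere that is independent of $g$.

By the power sum estimate, each root of $\tilde p$ is within $C\tau^{1/(2N)}$ of a root of $pp^*$.

Choose a direction in which $pp^*$ has the greatest number of distinct roots. On a small cap $B$ about this direction, its distinct roots are at least some $s_0>0$ apart. If $\delta_0$ is small, the roots of $\tilde p$ can be paired with those of $p$ to within $s_0/2$. For $u\in B$, each must then be within $C\tau^{1/(2N)}$ of its own partner.

The coefficients of $\tilde p-p$ are therefore $O(\tau^{1/(2N)})$ on $B$. The two-constants and three-circles theorems, applied along a fixed finite chain of balls, show that they are $O(\tau^{c})$ on the whole sphere. The roots can then be paired to within $C\tau^{c/N}$, which is $O(R^{-4})$ for small $\gamma$. ∎

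### 4.2. Flipped Sheets Are Visible at the Origin

For fixed $u$, list the zeros of $F_u$ in $\Omega(u)$ as $z_j$, and their partners among the zeros of $G_u$ as $z_j'$. Put $c_0=G(0)/F(0)$, so that $|c_0|=1+O(\mu)$. Define $W_u$ by

$$\frac{G_u(r)}{F_u(r)}=c_0\,W_u(r)\prod_j\frac{1-r/z_j'}{1-r/z_j}.\tag{4.5}$$

The function $W_u$ is holomorphic and zero free on $\Omega(u)$, and $W_u(0)=1$.

On $\partial\Omega(u)$ we have $|G_u/F_u|\le CR^\nu$, by (2.1) and (4.1). This is the step that requires the support to be accurate. There are $O(R)$ zeros, all bounded away from $0$, so Lemmas 4.1 and 4.2 give $\prod|z_j'/z_j|\le2$. Also $|z_j-z_j'|\le C$, and on $\partial\Omega(u)$

$$\prod_j\left|\frac{r-z_j}{r-z_j'}\right|\le\exp\sum_j\frac{C}{|r-z_j'|}\le R^{C}.$$

Thus $|W_u|\le R^C$ on $\Omega(u)$. The Borel–Carathéodory inequality gives

$$|\log W_u(r)|\le C|r|R^{-1}\log R\qquad\text{for }|r|\le cR.\tag{4.6}$$

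**Lemma 4.3.** *Every flipped sheet has $m\ge R^{1/3}$.*

*Proof.* In the symmetric case there is nothing to prove. Otherwise $L\not\equiv0$, and $f$ is not ellipsoidal.

We claim that $w^kL$ fails to be a form of degree $k$ for at least one $k\in\{1,3\}$. Suppose instead that $wL=p_1$ and $w^3L=p_3$ are forms. Then $p_1\ne0$, and $p_3$ vanishes on the hyperplane $p_1=0$. Hence $p_1$ divides $p_3$, and $w^2=p_3/p_1$ is quadratic. This makes $f$ ellipsoidal, a contradiction.

Fix such a $k$. Let $c_1>0$ be the uniform distance from $w^kL$ to the forms of degree $k$.

The function $\log(G/F)$ is holomorphic near $0\in\mathbb C^d$. The coefficient of $r^k$ in $\log(G_u/F_u)$ is therefore a form $Q(u)$ of degree $k$. By (4.5), (4.6) and Cauchy's estimate,

$$Q(u)=\frac1k\sum_j\big(z_j^{-k}-z_j'^{\,-k}\big)+O(R^{-k}\log R).$$

Replacing each $z_j'$ by $z_j$ or $\overline{z_j}$, as in Lemmas 4.1 and 4.2, costs $O(R^{-3})$ in total. Only the flipped sheets remain, and (2.4) gives

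$$Q=4i\sum_{m\in S}(2\pi m)^{-k-1}\big(w^kL+O(1/m)\big)+O(R^{-k}\log R).$$

Take $M$ so large that the term $O(1/m)$ is less than $c_1/2$. Measuring the distance of both sides from the space of forms, we obtain

$$\sum_{m\in S}m^{-k-1}\le CR^{-k}\log R .$$

For either value of $k$ and large $R$, this forces $m\ge R^{1/3}$ for all $m\in S$. ∎

### 4.3. Completion of the Proofs

We use an elementary inequality. Suppose that $|c|=1$, that $\|g\|^2\le\|f\|^2+\mu$, and that $|G-cF|\le\eta$ for $|\xi|\le\Xi$. Expand

$$\|g-cf\|^2=\|g\|^2-\|f\|^2-2\operatorname{Re}\langle g-cf,cf\rangle$$

and apply Plancherel's theorem to the last term. This gives

$$\|g-cf\|^2\le\mu+C\eta\,\Xi^d+C\|F\|_{L^2(|\xi|>\Xi)}.\tag{4.7}$$

*Proof of Theorem 1.4.* Let $n=\lfloor R^{1/(6d)}\rfloor$. We evaluate (4.5) on the boundary of the rectangle

$$-s_n(-u)\le\operatorname{Re}r\le s_n(u),\qquad|\operatorname{Im}r|\le H.$$

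This contour stays a fixed distance from the zeros. The low and unflipped zeros together contribute a factor $1+O(R^{-3})$. A flipped sheet contributes $1+O(n/m^2)$, so by Lemma 4.3 all flipped sheets together contribute $1+O(nR^{-1/3})$.

With (4.6), this gives $|G_u-c_0F_u|\le CnR^{-1/3}$ on the contour. By the maximum principle, the same bound holds inside it.

Now apply (4.7) with $c=c_0/|c_0|$, with $\eta=CnR^{-1/3}$, and with $\Xi$ a fixed small multiple of $n$. The hypothesis on the norms holds because $\|g\|^2=(g\star g)(0)$. By Lemma 2.1(3),

$$\|g-cf\|^2\le\mu+Cn^{d+1}R^{-1/3}+Cn^{-1/2}\le CR^{-1/(12d)}.$$

This is (1.2). ∎

*Proof of Theorem 1.5(2).* Take $\varphi\in\mathcal U$ with $F$ irreducible. Up to phase, at most two trivial associates of $f$ are supported in $K$. Each is a hard object on $K$ with asymmetry $\pm L$, so Theorem 1.4 applies to each. Let $\theta$ be the smaller of their exponents.

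If the assertion fails, there are admissible pairs $g_n,\mu_n$ such that $g_n$ is farther than $n\mu_n^\theta$ from all trivial associates. The norms $\|g_n\|$ are bounded, so $\mu_n\to0$. A subsequence converges weakly to some $g$ supported in $K$.

Then $G_n\to G$ pointwise, so $|G|=|F|$. Since $\|g_n\|\to\|f\|=\|g\|$, the convergence is strong. By part (1), $g$ is a trivial associate of $f$. Theorem 1.4, applied at $g$, gives a contradiction. ∎

## 5. Mechanisms of Instability

### 5.1. Soft Objects and Loose Supports

Without a sharp boundary, or without an accurate support, there is no Hölder estimate for any object.

**Proposition 5.1.** *Let $f\in L^2$ be nonzero and compactly supported. Suppose either that $f\in C^\infty(\mathbb R^d)$ and $\Sigma=\operatorname{supp}f$, or that $\Sigma$ is a neighborhood of $\operatorname{supp}f$. For each $n\ge2$ there are functions $g_t\to f$, supported in $\Sigma$, such that $\|\,|G_t|-|F|\,\|=O(t^n)$ as $t\downarrow0$, while $g_t$ is at distance at least $ct$ from all trivial associates of $f$.*

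*Proof.* In the first case let $T=\partial_1^3$. In the second let $Tf=f(\cdot+b)-f(\cdot-b)$, with $b\ne0$ and $n|b|$ small. These differences are the tangent vectors found in [5]. In both cases $T$ has symbol $ip$, where $p$ is real analytic, real valued and not affine. Put

$$g_t=\sum_{k<n}\frac{t^k}{k!}T^kf .$$

This function is supported in $\Sigma$, and $\|G_t-e^{itp}F\|\le t^n\|p^nF\|/n!$.

Suppose that the distance to the trivial associates is $o(t)$ along a sequence. The two families of associates are closed, and are either equal or disjoint. So the nearby associates have the form $c_tf(\cdot-a_t)$, with $(c_t,a_t)\to(1,0)$. On a ball where $F$ has no zeros, $e^{itp}-c_te^{-ia_t\cdot\xi}=o(t)$ in $L^2$. Taking logarithms shows that $p$ is affine on this ball, a contradiction. ∎

### 5.2. Exceptional Hard Objects

*Example 5.2 (an ellipsoidal object).* Let $K$ be the unit ball and $f=e^{b\cdot x}\chi_K$, with $b\ne0$ real. Then $L=2b\cdot u$, so $f$ has finite type. Let $\lambda_m$ be the positive zeros of the Bessel function $J_{d/2}$. The function $F(\zeta)=\widehat{\chi_K}(\zeta+ib)$ is divisible by each of the polynomials

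$$P_m(\zeta)=(\zeta+ib)\cdot(\zeta+ib)-\lambda_m^2 .$$

Division by a polynomial factor preserves the convex hull of the support [14, Theorem 7.3.2]. Thus $G_m=FP_m^*/P_m$ is the transform of a function $g_m\in L^2(K)$ with $|G_m|=|F|$.

The divisors of the $G_m$ show that no two of these functions are associates of each other or of $f$. By dominated convergence, $g_m\to f$. Both finiteness and local stability therefore fail for this positive analytic object on a round mask.

*Example 5.3 (an object of infinite type).* This example uses the microlocal non-uniqueness of [5]. Let $K=-K$ be a mask that is not an ellipsoid, and let $\psi\in C_c^\infty(\operatorname{int}K)$ be real, even and nonzero. For a rapidly growing sequence $\xi_k$, put

$$f=\chi_K+\sum_kp_k,\qquad p_k=\alpha_k\psi(x)\sin(\xi_k\cdot x),\qquad\alpha_k=|\xi_k|^{-k}.$$

This hard object is not ellipsoidal, and $L\equiv0$. Let $g_k=f-2p_k$. Since $\widehat{\chi_K}$ is real and each $P_k$ is imaginary,

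$$\big|\,|G_k|-|F|\,\big|\le2\min\Big(|P_k|,\ \Big|\sum_{l\ne k}P_l\Big|\Big).$$

Use the second bound within distance $|\xi_k|/2$ of $\pm\xi_k$, and the first elsewhere. As $\Psi$ decreases rapidly, we can choose the $\xi_k$ inductively so that $\|\,|G_k|-|F|\,\|\le\alpha_k^k$. On the other hand, $g_k\to f$ and $\min_{|c|=1}\|g_k-cf\|\ge c'\alpha_k$. Hence (1.2) fails for every $\theta$.

*Example 5.4 (global uniqueness is only generic).* We follow the construction in [19]. Let $\omega$ be a real defining function of any mask $K$, and put

$$v=\omega^2\chi_K,\qquad f=(\Delta+\partial_1)v,\qquad g=(\Delta-\partial_1)v .$$

These are hard objects with $|F|=|G|$. Their boundary value $2|\nabla\omega|^2$ can be any positive smooth function, so they can be chosen of finite type and not ellipsoidal. Then $v$ is not symmetric, and $f$ and $g$ are not associates.

### 5.3. The Inverse Is Never Lipschitz

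**Proposition 5.5.** *No hard object satisfies (1.2) with $\theta=1$.*

*Proof.* Since $L$ is odd, $L(u)=0$ for some $u$. Write $x(\pm u)=x_0\pm v$. The midpoint $x_0$ is interior to $K$. Let $\lambda\to\infty$ through values with $\lambda u\cdot v\in2\pi\mathbb Z$. By (2.3) there are real constants $\alpha,\alpha'$ such that, for fixed $\xi$,

$$F(\lambda u+\xi)=c\lambda^{-\nu}e^{i\alpha-i(\lambda u+\xi)\cdot x_0}\big[\cos(\xi\cdot v+\alpha')+o(1)\big].$$

Take a real even bump $\psi$ of small support, and put

$$p_\lambda(x)=ie^{i\alpha+i\lambda u\cdot(x-x_0)}\psi(x-x_0).$$

Two applications of dominated convergence give

$$\lim_{t\downarrow0}t^{-1}\big\|\,|F+tP_\lambda|-|F|\,\big\|=\big\|\operatorname{Re}(P_\lambda\bar F/|F|)\big\|\longrightarrow0\qquad(\lambda\to\infty).$$

Since $p_\lambda\to0$ weakly, $f+tp_\lambda$ is at distance at least $t\|\psi\|/2$ from $\mathbb Cf$ when $\lambda$ is large. The claim follows from (1.1). ∎

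## 6. Two Experimental Protocols

### 6.1. Sharp Cut-off Mask

A soft sample cut by a mask is a hard object, provided that the density is nonzero along the cut. We translate Theorem 1.5 into the discrete model of [5].

Let $K\subset(0,1)^d$. Images $\mathbf g$ are indexed by $\{0,\dots,n-1\}^d$, and $\mathcal M(\mathbf g)$ is the modulus of the DFT on the doubled grid. Let $g^{(n)}$ be the step function with value $g_j$ on the pixel $(j+[0,1)^d)/n$.

**Corollary 6.1.** *Let $f$ be as in Theorem 1.5, and let $\mathbf f=(f(j/n))_j$. Suppose that $\mathbf g$ is supported within $p\ge1$ pixels of the support of $\mathbf f$, and that $\|\mathcal M(\mathbf g)-\mathcal M(\mathbf f)\|_2\le\epsilon\|\mathcal M(\mathbf f)\|_2$, with $\epsilon\le1$. Then $g^{(n)}$ is within $C(\epsilon+p/n)^{\theta}$ of a trivial associate of $f$, where $C$ and $\theta>0$ depend only on $f$.*

*Proof.* There is no aliasing on the doubled grid, so the discrete autocorrelations differ by at most $3\epsilon\|\mathbf f\|_2^2$ at each point. The function $g^{(n)}\star g^{(n)}$ is $n^{-d}$ times the multilinear interpolant of $\mathbf g\star\mathbf g$. Also $\|f^{(n)}-f\|\le Cn^{-1/2}$. Hence $\epsilon(g^{(n)})\le C(\epsilon+n^{-1/2})$, and $g^{(n)}$ is supported within $Cp/n$ of $K$.

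If these quantities are at most $1$, apply Theorem 1.5 and halve its exponent. Otherwise the bound is trivial, since $\|g^{(n)}\|\le C$. ∎

This gives a class of images with the $\epsilon$-uniqueness asked for in [5], with constants independent of the resolution.

### 6.2. External Holography

Proposition 5.1 shows that a soft sample cannot be recovered with a Hölder estimate on its own. It can be once a hard object of known shape is placed beside it. The density of that object need not be known, and the support of the sample may be as loose as the separation permits. We use the separated geometry of double blind holography [17].

**Theorem 6.2.** *Let $f_0$ be a hard object on $K$ satisfying the hypotheses of Theorem 1.4. Let $f_1\in L^2$ be supported in a compact set $\Sigma$, with $F_1(\xi)=o(|\xi|^{-\nu})$. Assume that $\Sigma-K$ is disjoint from $K-\Sigma$, $K-K$ and $\Sigma-\Sigma$. Put $f=f_0+f_1$. There are $C,\theta>0$ such that every $g$ supported in $K\cup\Sigma$ and sufficiently close to $f$ in $L^2$ satisfies*

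$$\min_{|c|=1}\|g-cf\|\le C\epsilon(g)^\theta .$$

*Proof.* Write $g=g_0+g_1$ according to the supports, and let $\mu\ge\epsilon(g)$ be small and positive. The separation splits the autocorrelation into three pieces with disjoint supports. Hence, uniformly on $\mathbb R^d$,

$$G_1\overline{G_0}=F_1\overline{F_0}+O(\mu),\qquad|G_0|^2+|G_1|^2=|F_0|^2+|F_1|^2+O(\mu).\tag{6.1}$$

Put $D_g=G_0G_0^*-G_1G_1^*$, and define $D_f$ in the same way. By (6.1),

$$(D_g-D_f)(D_g+D_f)=O(\mu)\quad\text{on }\mathbb R^d .$$

By Lemma 2.2, one of the two factors is $O(\mu^c)$ on each real unit ball.

The maximum of $|D_f|$ on the ball of radius $1/2$ about $\xi$ is at least $c(1+|\xi|)^{-2\nu}$. For large $\xi$ this follows from Lemma 2.1(3) and the decay of $F_1$, and for bounded $\xi$ from analyticity. Consequently the same factor is small throughout $|\xi|\le\Xi=\mu^{-\gamma}$, if $\gamma$ is small. Since $g$ is close to $f$, that factor is $D_g-D_f$.

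It follows that $|G_0|^2=|F_0|^2+O(\mu^c)$ for $|\xi|\le\Xi$. Moreover, (6.1) and $\|g\|^2\le\|f\|^2+\mu$ give

$$\int_{|\xi|>\Xi}|G_0|^2\le\int_{|\xi|>\Xi}\big(|F_0|^2+|F_1|^2\big)+C\mu\Xi^d\le C\Xi^{-1}+C\mu\Xi^d .$$

For small $\gamma$, the $L^1$ norm of $|G_0|^2-|F_0|^2$ is therefore bounded by a positive power of $\mu$. So is the misfit of $g_0$ relative to $f_0$. Theorem 1.4 gives a phase $c_0$ with $\|g_0-c_0f_0\|\le C\mu^{c'}$.

The first relation in (6.1) now yields $(G_1-c_0F_1)F_0^*=O(\mu^{c'})$ on $\mathbb R^d$. By Lemmas 2.2 and 2.1(3), $G_1-c_0F_1=O(\mu^{c''})$ for $|\xi|\le\mu^{-\gamma'}$, for all sufficiently small $\gamma'>0$. Finally,

$$\|g_1\|^2=\|g\|^2-\|g_0\|^2\le\|f_1\|^2+C\mu^{c'},$$

and (4.7), applied to $g_1$ and $f_1$, completes the proof. ∎

## 7. Conclusions

For smooth convex masks, the distinction between hard and soft objects drawn in [5] is a property of the continuum problem itself. A soft object, or a fixed loose support, rules out every Hölder estimate. A sharp boundary and an accurate support give finitely many solutions and a Hölder continuous local inverse, under conditions that can be checked on the boundary. Generically the solution is unique and the estimate is global. Ellipsoidal masks, including the round aperture, are exceptional: they carry positive analytic objects with infinitely many solutions.

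Several questions remain open. Our exponent $\theta$ is small and depends on the object, and we know only that the value $1$ is never attained. We have not decided whether every mask for which $K-K$ is an ellipsoid carries an object like that of Example 5.2. Internal jumps and nonconvex masks add terms to (2.3), and the argument of Section 4.2 does not cover them. Finally, our estimates concern the inverse map, and say nothing about the convergence of particular iterations such as those of [12].
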